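# Distributed Bayesian Quickest Change Detection with Finite-Bit Gossip: The Optimal Exponent Is a Minimum over Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast distributed Bayesian change detection can approach centralized performance when sensors gossip with finitely many bits. The setting is that of Li, Kar, Alsaadi and Cui. The network is fixed and connected, the change time is geometric, and the observations are conditionally independent. Between two observations there is a Poisson number, with mean $\gamma$, of i.i.d. random matchings. We assume that the log-likelihood ratios have positive continuous densities with exponential tails, and that each matched pair exchanges $b$ bits in total, one at a time. Uniformly over all small false alarm levels, the least delay in excess of the centralized optimum is $\exp(-\gamma I_b+O(\gamma^{4/5}))$ as $\gamma\to\infty$. Here $I_b$ is the minimum, over partitions of the network into $p\ge2$ blocks, of $\mathbb E[1-4^{-bk/(p-1)}]$, where $k$ counts the matched pairs that join different blocks. The lower bound covers all interactive protocols in this model, and one protocol attains the exponent at every sensor. The minimum cannot be restricted to cuts. On an $N$-node ring with one uniformly chosen link per round, one-bit messages give at least $N^2/\pi^2$ times the exponent of the original algorithm, which exchanges real numbers.

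**Index Terms:** Quickest change detection, random gossip, large deviation, communication lower bound, spanning tree packing.

## I. Introduction

A quickest change detector watches a data stream and tries to raise an alarm soon after its distribution changes, while rarely raising one too early [1], [2]. In applications such as spectrum sensing and structural monitoring, the stream is spread over many sensors. The delay then depends on what the sensors can tell each other.

Two architectures have been studied. With a fusion center, sensors report quantized data to one decision maker [3], and low-bit messages can keep the loss in minimax delay bounded [4]. Without one, every sensor decides for itself. Consensus versions of the CUSUM test were analyzed in [5], [6]. In [7], distributed sequential tests were shown to have bounded excess delay, with quantization, link failures and change detection left as future directions. In [8], the unavoidable loss in error probability of decentralized classification was computed for a fixed graph and unrestricted messages.

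The most closely related work is that of Li, Kar, Alsaadi and Cui [9]. Their sensors swap raw observations along random matchings, with $\gamma$ rounds per observation on average. Their analysis has two layers. The first gives the rate at which the false alarm probability decays with the delay, in terms of a distributed Kullback–Leibler number $\mathcal D^i_\gamma$. The second shows that $\mathcal D^i_\gamma$ approaches the centralized number $\mathcal D$ exponentially fast in $\gamma$. This raises two questions: how large can the second-layer exponent be, and how much of it survives if messages have a few bits?

We answer both under the assumptions of Section II. With $b$ bits per matched pair, the optimal exponent of the excess delay is

$$
I_b=\min_{\mathcal P}\ \mathbb E\Big[1-4^{-b\,|\mathbf A\cap\partial\mathcal P|/(|\mathcal P|-1)}\Big].\tag{1}
$$

Here $\mathbf A$ is the random matching, $\mathcal P$ ranges over partitions of the sensors into at least two blocks, and $\partial\mathcal P$ is the set of links joining different blocks. In the first layer, our protocol has exactly the centralized rate at every sufficiently large finite $\gamma$. In the second, its excess delay matches the exponent of a lower bound for all protocols, uniformly over small false alarm levels.

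Earlier exponents of this kind are set by a single bottleneck: a minimum cut for gossip consensus [10], or one node for estimation over Gaussian networks at high SNR [11]. In (1), many blocks may share the bottleneck. For random perfect matchings on a large complete graph, cuts alone would predict $1-4^{-b}$, whereas the answer tends to $1-2^{-b}$.

Several ingredients are known. The moment $\mathbb E\,4^{-\text{rate}}$ governs mean-square control over one random-rate link [12]. Rectangle arguments are standard in communication complexity, and were applied to zero-error classification by a hyperplane in [13]. The spanning tree packing theorem is due to Tutte and Nash-Williams [14], [15], and tree packings are used for network computation in [16]–[18]. Backpressure scheduling [19] was adapted to aggregation trees in [20]. We also use mass conservation [21] and the familiar Chinese remainder erasure code. The new steps are an inequality for arbitrary product sets near a hyperplane, which produces the divisor $|\mathcal P|-1$, and a local protocol whose precision follows the tree packing number on every realization of the links.

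Section II gives the model, and Section III collects facts about the centralized test. Section IV proves the lower bound, describes the protocol and carries out the two layers of analysis. Section V compares the result with [9], and Section VI concludes.

## II. System Setup

There are $N\ge2$ sensors. The change time has law $\mathbb P(\lambda=k)=\rho(1-\rho)^{k-1}$, $k\ge1$, with $0<\rho<1$. Given $\lambda$, the observations $X^j_n$ are independent across sensors $j$ and time slots $n$. They have density $f^j_0$ for $n<\lambda$ and $f^j_1$ otherwise. We write $\mathbb P_1,\mathbb E_1$ when all observations are post-change, and put $\ell^j_n=\log[f^j_1(X^j_n)/f^j_0(X^j_n)]$.

**Assumption.** Under each of $f^j_0$ and $f^j_1$, the variable $\ell^j_n$ has a positive continuous density on $\mathbb R$ that is $O(e^{-\delta_0|x|})$ for some $\delta_0>0$.

This assumption is in force throughout. It holds for Gaussian mean shifts, including those simulated in [9]. Let $\mathcal D=\sum_j\mathbb E_1\ell^j_1$ and $d=|\log(1-\rho)|$.

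### A. Centralized Scheme

Put $S_n=nd+\sum_{k\le n}\sum_j\ell^j_k$. The posterior odds of a change are $\Lambda_0=0$ and

$$
\Lambda_n=(\Lambda_{n-1}+\rho)e^{S_n-S_{n-1}}=\rho\,e^{S_n}\sum_{k=0}^{n-1}e^{-S_k}.\tag{2}
$$

With $Y_n=\log\Lambda_n$, the Shiryaev test is $\tau_a=\inf\{n\ge1:Y_n\ge a\}$. For a stopping time $\tau\ge1$, let

$$
\mathrm{PFA}(\tau)=\mathbb P(\tau<\lambda),\qquad \mathrm{ADD}(\tau)=\mathbb E(\tau-\lambda\mid\tau\ge\lambda).
$$

Let $\mathrm{ADD}^*(\alpha)$ be the least centralized delay subject to $\mathrm{PFA}\le\alpha$. By [2],

$$
\mathrm{ADD}^*(\alpha)\sim|\log\alpha|/(\mathcal D+d)\qquad(\alpha\to0).\tag{3}
$$

### B. Distributed Scheme

As in [9], the observations of each slot are followed by $M$ rounds, where $M$ is Poisson with mean $\gamma$. Each round activates an independent copy of a random matching $\mathbf A$. The links that are active with positive probability form a connected graph $\mathcal G$, so $0<I_b<1$. The resulting *schedules* are i.i.d. across slots and independent of everything else.

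In a *$b$-bit protocol*, an active link carries $b\geq1$ bits, one after another. Each sensor knows the model, the slot and round indices, its own observations and partners, the bits it has received, and an independent common random seed. A bit may be any function of what its sender knows. Which endpoint sends it is determined by the indices, the seed and the earlier history of that link. Thus the choice of speaker carries no additional information.

At the end of a slot each sensor may raise its own alarm. It keeps relaying afterwards, and the other sensors do not see the alarm. The alarm time $\tau^i$ of sensor $i$ is a stopping time for the filtration $\mathcal F_n$ generated by all observations up to slot $n$, the seed and all schedules.

Positive constants $c,C$ may change from line to line. These constants, and $\alpha_0,\gamma_0$ below, depend only on $N$, $b$, $\rho$, the densities and the law of $\mathbf A$.

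## III. Analysis for the Centralized Algorithm

We first express the loss of an arbitrary rule as a sum of penalties for disagreeing with the Shiryaev test.

**Lemma 1.** *For every $a\ge0$ there are $K>0$ and a function $Q(y)$, with the sign of $y-a$, such that*

$$
|Q(y)|\ge\tfrac14\min\{1,|y-a|\},\qquad Q(y)^+\le C\min\{1,(y-a)^+\}.\tag{4}
$$

*The cost $J(\tau)=\mathbb E(\tau-\lambda)^++K\,\mathrm{PFA}(\tau)$ satisfies $J(\tau_a)\le K$. Every $\mathcal F_n$-stopping time $\tau\ge1$ of finite mean satisfies*

$$
\mathrm{Reg}_a(\tau):=J(\tau)-J(\tau_a)=\mathbb E\Big[\sum_{1\le n<\tau}Q(Y_n)^++Q(Y_\tau)^-\Big].\tag{5}
$$

*Proof.* Allow the change to have occurred at time $0$ with probability $1-u$, and let $u_n$ be the posterior probability of no change by time $n$. Let $V(u)$ and $\tilde V(u)$ be the least costs over $\tau\ge0$ and $\tau\ge1$. Shiryaev's solution [1] states that

$$
V(u)=\min\{Ku,\tilde V(u)\},\qquad \tilde V(u)=1-u+\mathbb E[V(u_1)\mid u_0=u],
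$$

and that it is optimal to stop at the first permitted $n$ with $Ku_n\le\tilde V(u_n)$.

The function $q(u)=\tilde V(u)-Ku$ is an infimum of affine functions, one for each rule, so it is concave. It is 1-Lipschitz in $K$, and

$$
1-u-Ku\le q(u)\le1-u-K\rho u.
$$

We can therefore choose $K$ so that $q$ vanishes at $u^*=1/(1+e^a)$. Since $q(0)=1$, concavity shows that $q(u)$ has the sign of $1-u/u^*$ and at least its absolute value.

Now take the rule that attains $\tilde V(u^*)$. Its affine function dominates $q$ and vanishes at $u^*$. Its value at $0$ is the rule's mean duration under $\mathbb P_1$. The log odds started from $a$ are at least $a+S_n$, so this mean is at most $\mathbb E_1\inf\{n\ge1:S_n\ge0\}<\infty$. Hence $q(u)\le C(1-u/u^*)$ for $u\le u^*$.

Set $Q(y)=q(u)$ for $u=1/(1+e^y)$. Then (4) follows from $1-u/u^*=(e^y-e^a)/(1+e^y)$.

Finally, $J(\tau)=\mathbb E[Ku_\tau+\sum_{n<\tau}(1-u_n)]$, and

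$$
V(u_n)+\sum_{k<n}\big(1-u_k-q(u_k)^+\big)
$$

is a martingale with bounded increments. Optional stopping, with $Ku=V(u)+q(u)^-$, $u_0=1$ and $q(1)<0$, gives (5) and $J(\tau_a)=V(1)\le K$. ∎

The function $a\mapsto\mathrm{PFA}(\tau_a)$ is positive and continuous, because each $Y_n$ has a positive density given $\lambda$. It tends to zero. Suppose that $a\geq0$ and $\mathrm{PFA}(\tau)\le\mathrm{PFA}(\tau_a)=\alpha$. By the definition of $J$,

$$
(1-\mathrm{PFA}(\tau))(K-\mathrm{ADD}(\tau))=(1-\alpha)(K-\mathrm{ADD}(\tau_a))-\mathrm{Reg}_a(\tau).
$$

The first term on the right equals $K-J(\tau_a)\ge0$. Dividing by $1-\mathrm{PFA}(\tau)$ shows that $\mathrm{ADD}(\tau_a)=\mathrm{ADD}^*(\alpha)$ and

$$
\mathrm{ADD}(\tau)-\mathrm{ADD}^*(\alpha)\ge\mathrm{Reg}_a(\tau).\tag{6}
$$

The next estimates are uniform in the threshold. For a finite stopping time $\nu\ge0$, put $\Gamma_{\nu,t}=\sum_{s\ge t}e^{-(S_{\nu+s}-S_\nu)}$.

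**Lemma 2.** *There is $\delta\in(0,\delta_0/2)$ such that, for all $a\ge0$, $\nu$ and $t\ge0$,*

$$
\mathbb E\,\Gamma_{\nu,t}^{\delta}\le Ce^{-ct},\tag{7}
$$

$$
\mathbb E\sum_{0\le k<\tau_a}e^{-\delta(a-Y_k^+)}\le C.\tag{8}
$$

*The overshoot $Y_{\tau_a}-a$ has a density bounded by $Ce^{-\delta y}$.*

*Proof.* Let $\phi_1=\mathbb E_1e^{-\delta S_1}$. Let $\phi_0$ be the larger of $1$ and the corresponding pre-change expectation. For small $\delta<1$ we have $\phi_1<1$ and $\mathbb E(\phi_0/\phi_1)^\lambda<\infty$. Fewer than $\lambda$ increments are pre-change, so conditioning on $\lambda$ gives $\mathbb Ee^{-\delta(S_{\nu+s}-S_\nu)}\le C\phi_1^s$. Subadditivity of $x^\delta$ gives (7).

The terms with $k<\lambda$ contribute at most $\mathbb E\lambda$ to (8). For $s\ge1$, (2) gives $Y_{k+s}\ge Y_k^++\log\rho+S_{k+s}-S_k$. Apply this at the first post-change visit of $Y_k^+$ to a given unit interval. The mean number of post-change visits is then at most $1+\sum_s\mathbb P_1(S_s\le1-\log\rho)\le C$. Summing over unit intervals below $a$ gives (8).

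Under either hypothesis, an increment of $S$ has density at most $Ce^{-\delta x}$. Also $\log(\Lambda_k+\rho)\le Y_k^++1$. Thus the conditional density of $Y_{k+1}$ at $a+y$ is at most $Ce^{-\delta y}e^{-\delta(a-Y_k^+)}$. Sum over $k<\tau_a$ and use (8). ∎

## IV. Distributed Change Detection and Large Deviation Analysis

### A. Lower Bound for All Protocols

Near the threshold, the sensors must decide the sign of a sum, and by Lemma 1 a mistake costs about the size of that sum. A protocol divides the inputs into product sets. The next lemma shows that a product set which covers much of the boundary is costly under either decision. No monotonicity or regularity is required, so the lemma also applies to protocols that hash their inputs.

**Lemma 3.** *Let $p\ge2$, let $h_1,\dots,h_p:\mathbb R\to[0,1]$ be measurable with bounded support, and let $g=h_1*\dots*h_p$. For every $\theta>0$,*

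$$
g(0)\le\theta^{p-1}+\frac{2p}{\theta^2}\min\Big\{\int s^-g(s)\,ds,\ \int s^+g(s)\,ds\Big\}.
$$

*Proof.* The function $F_l(x)=\int_{-\infty}^xh_l$ is nonnegative and 1-Lipschitz. Hence

$$
\tilde F_l(x):=\int(x-y)^+h_l(y)\,dy=\int_{-\infty}^xF_l\ \ge\ F_l(x)^2/2 .
$$

The value $g(0)$ is the integral of $\prod_lh_l(x_l)$ over the hyperplane $\sum_lx_l=0$, parametrized by any $p-1$ coordinates.

The region where $F_l(x_l)\le\theta$ for all $l$ contributes at most $\theta^{p-1}$, since $h_p\le1$ and $\int h_l\mathbf 1\{F_l\le\theta\}\le\theta$. On the region where $F_l(x_l)>\theta$ for a given $l$, we have $h_l(x_l)\le1\le2\tilde F_l(x_l)/\theta^2$. That region contributes at most

$$
\frac2{\theta^2}\int\tilde F_l\Big(-\sum_{j\ne l}x_j\Big)\prod_{j\ne l}h_j(x_j)\,dx_j=\frac2{\theta^2}\int s^-g(s)\,ds .
$$

Sum over $l$. Reflection gives the bound with $s^+$. ∎

**Theorem 4.** *Let $\alpha\le\alpha_0$ and $\gamma>0$. In every $b$-bit protocol, every sensor $i$ with $\mathrm{PFA}(\tau^i)\le\alpha$ satisfies*

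$$
\mathrm{ADD}(\tau^i)-\mathrm{ADD}^*(\alpha)\ge c\,e^{-\gamma I_b}.
$$

The proof concerns a single slot. It remains valid if every sensor is told all earlier observations and the entire schedule.

*Proof.* We may assume $\mathbb E\tau^i<\infty$. By Lemma 2, there is $a_0>1$ such that the overshoot of any nonnegative level is at most $a_0-1$ with probability at least $1/2$. For $\alpha\le\mathrm{PFA}(\tau_{a_0})$, choose $a\ge a_0$ with $\mathrm{PFA}(\tau_a)=\alpha$. Put $\nu=\tau_{a-a_0}$ and $\Omega=\{Y_\nu\le a-1\}$, so that $\mathbb P(\Omega)\ge1/2$.

Let $\mathcal P$ attain (1) and have $p$ blocks. Let $k$ be the number of bits carried by $\partial\mathcal P$ in slot $\nu+1$. We claim that, on $\Omega$, the conditional mean of the bracket in (5) given $\mathcal F_\nu$ is at least $c\,4^{-k/(p-1)}$.

If $\tau^i\le\nu$, then $Y_{\tau^i}\le a-1$ and the bracket is at least $1/4$. Suppose instead that $\tau^i>\nu$. The event $\lambda\le\nu+1$ has conditional probability at least $\rho$. At the cost of this factor, we may take the new observations to be post-change.

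Fix a string of $k$ crossing bits. Each block can simulate its behavior from that string and its own new observations. The string occurs exactly when every block's outgoing bits agree with it, so the observations that produce it form a product set across blocks. Split the factor containing sensor $i$ according to its decision. This partitions the new observations into at most $2^{k+1}$ product sets $\mathcal B=\prod_l\mathcal B_l$, each with a constant decision.

Let $\beta=a-d-\log(\Lambda_\nu+\rho)$, so that $|\beta|\le C$ on $\Omega$. Let $\xi_l$ be the sum of $\ell^j_{\nu+1}$ over block $l$, minus $\beta/p$. The $\xi_l$ are independent, have densities at least $c$ on $[-1/p,1/p]$, and sum to $Y_{\nu+1}-a$.

Let $g_{\mathcal B}$ be the convolution of the functions

$$
h_l(x)=\mathbb P_1(\mathcal B_l\mid\xi_l=x)\,\mathbf 1\{|x|\le1/p\}.
$$

The functions $g_{\mathcal B}$ are continuous, and their sum is the $p$-fold convolution of the indicator of $[-1/p,1/p]$. Thus $\sum_{\mathcal B}g_{\mathcal B}(0)=g_0$, a positive constant.

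By (4), stopping on $\mathcal B$ costs at least $c\int s^-g_{\mathcal B}$, and continuing costs at least $c\int s^+g_{\mathcal B}$. Sum Lemma 3 over $\mathcal B$ with $\theta^{p-1}=g_02^{-k-2}$. The total cost is at least $cg_0\theta^2/(4p)$, which proves the claim.

Both $\nu$ and $\Omega$ depend only on the observations. Hence $k$ is independent of $\Omega$ and is a compound Poisson variable, with $\mathbb E\,4^{-k/(p-1)}=e^{-\gamma I_b}$. Now apply (6). ∎

### B. Distributed Algorithm

A root sensor $r$ learns $S_n$ to increasing precision during each slot and keeps sending out provisional decisions. No sensor knows in advance which links will be slow or when the slot will end.

Take $\gamma\ge\gamma_0$ large and $R=\lceil\gamma^{1/5}\rceil$. Divide the first $\min\{M,\lfloor3\gamma\rfloor\}$ rounds of a slot into *frames* of $R^2$ rounds. In a frame, each link first carries an $R$-bit *header* in each direction and then carries $R$-bit *packets*. Incomplete frames, header exchanges and packets are discarded. Unused bits are zeros sent by a fixed endpoint.

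A header contains its sender's offer, range flag, stage, counters and verdict, all defined below, as they stood at the start of the frame. These occupy $O(\log\gamma)$ bits. Stages, counters and verdicts change only at the end of a frame. All spanning trees are directed towards $r$.

*1) Registers.* Sensor $v$ has a real register $x_v$, initially zero. At the start of slot $n$ it adds $\ell^v_n$, and the root also adds $d$.

Fix a spanning tree $T_0$ and a constant $H$, chosen in Section IV-C. Let $H_v$ be $H$ times the size of the subtree at $v$. If $v\ne r$ and $|x_v|\ge H_v$, then $v$ *offers* the amount $\operatorname{sgn}(x_v)H_v$ to its parent. If their link completes a header exchange in some frame, this amount moves between their registers at the end of the slot. Therefore $\sum_vx_v=S_n$ throughout slot $n$.

A sensor $v\ne r$ is *in range* if $|x_v|\le\gamma^2$, and the root always is. Links at a sensor that is out of range carry no packets in that slot.

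*2) Stages.* Every slot begins in stage $1$, with zero counters and no verdict. In stage $s$ the root seeks

$$
z(s)=\sum_{v\ne r}z_v(s),\qquad z_v(s)=\lfloor2^{(s-1)R^4}x_v\rfloor .
$$

Assign to each spanning tree $T$ of $\mathcal G$ a list $\pi_{T,1},\pi_{T,2},\dots$ of $\lceil3b\gamma\rceil$ primes in $(2^{R-1},2^R)$, with no prime used twice. The prime number theorem supplies enough of them. The $k$-th packet that $v$ sends to its parent in $T$ is the sum, modulo $\pi_{T,k}$, of $z_v(s)$ and the $k$-th packets of its children. Once the root has the $k$-th packets of all its children in $T$, it holds the *residue* $z(s)\bmod\pi_{T,k}$.

The root can confine $z(s)$ to $N2^{R^4}$ consecutive integers. For $s>1$ it uses $z(s-1)$. For $s=1$ it uses the range condition, without which no residue arrives. By the Chinese remainder theorem, any

$$
L=\lceil(R^4+\log_2N)/(R-1)\rceil
$$

residues determine $z(s)$, whichever trees delivered them. With $L$ residues the root obtains an interval $[\underline S_n,\overline S_n]\ni S_n$ of length $N2^{-(s-1)R^4}$, where $\underline S_n=x_r+2^{-(s-1)R^4}z(s)$. It then enters stage $s+1$ and zeroes its counters.

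*3) Choice of tree.* The counter $m_{T,v}$ is the number of packets that $v$ has delivered to its parent in $T$ in the current stage. Both ends of that link keep it. Writing $v'$ for the parent, define

$$
\psi_{T,v}=\Big(\operatorname{depth}_T(v)-\frac{m_{T,v}-m_{T,v'}}{R^2}\Big)^+,\qquad
w_{T,v}=\psi_{T,v}-\sum_{j\text{ child of }v}\psi_{T,j}.
$$

Here $m_{T,r}$ is the unique real number for which the $\psi$-values of the root's children sum to $1$. It is at most each of their counters and at least $-R^2$. Telescoping gives

$$
\sum_{v\ne r}w_{T,v}=1.\tag{9}
$$

We call $w_{T,v}$ the weight of the link $\{v,v'\}$ in $T$. Both endpoints can compute it from their headers. If they are in the same stage and in range, they select a tree in which their link has the largest weight, breaking ties in a fixed order. If this weight is positive, they use the rest of the frame for that tree's packets.

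The required packets are always available. Inductively $m_{T,v}\ge m_{T,v'}$, so $\psi_{T,v}\le\operatorname{depth}_T(v)$. A positive weight then forces $m_{T,j}-m_{T,v}>R^2$ for every child $j$. A link carries at most $bR\le R^2$ packets per frame.

*4) Verdicts.* For each earlier slot $k$, the root remembers its last upper endpoint $\overline S_k$, which is $+\infty$ if it obtained no interval. Put $\overline S_0=0$. On completing a stage it computes

$$
\hat Y=\log\rho+\underline S_n+\log\sum_{k=0}^{n-1}e^{-\overline S_k}\ \le\ Y_n.\tag{10}
$$

Its *verdict* consists of the $N$ bits $\mathbf 1\{\hat Y\ge a_i\}$, where $a_i\ge0$ is the threshold of sensor $i$. A sensor that reads higher stages in the headers of a frame adopts the highest, together with its verdict, and zeroes its counters. Sensor $i$ raises its alarm when a slot ends with its verdict bit equal to $1$.

Let $\hat Y^i_n$ be the value of (10) behind the verdict that $i$ holds at the end of slot $n$, or $-\infty$ if it holds none. This value does not depend on the thresholds, and $\tau^i=\inf\{n:\hat Y^i_n\ge a_i\}$.

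**Lemma 5.** *For $\gamma\geq\gamma_0$ there are i.i.d. variables $\epsilon_n\in(0,1]$, each determined by the schedule of slot $n$, with*

$$
\mathbb E\epsilon_n^2\le\exp(-\gamma I_b+C\gamma^{4/5}).\tag{11}
$$

*If $\epsilon_n<1$ and all sensors are in range, then every sensor ends slot $n$ with a verdict based on an interval of length at most $\epsilon_n$.*

*Proof.* Suppose that all sensors are in range. In a given frame, let link $e$ carry $k_e$ bits, and set

$$
\sigma=\min_{\mathcal P}\frac{\sum_{e\in\partial\mathcal P}k_e}{|\mathcal P|-1}\le CR^2 .
$$

The fractional form of the Tutte–Nash-Williams theorem [14], [15] gives weights $\omega_T\ge0$ on the spanning trees with $\sum_T\omega_T=\sigma$ and $\sum_{T\ni e}\omega_T\le k_e$ for every $e$.

First consider a frame that starts with all sensors in the same stage. Define

$$
\Phi=\sum_T\Big(m_{T,r}-\frac{R^2}2\sum_{v\ne r}\psi_{T,v}^2\Big).
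$$

This is at least $-CR^2$ and at most the number of residues held by the root. Regard all the $m_{T,v}$, including $m_{T,r}$, as free variables. Then $\Phi$ is concave, its gradient is $C/R^2$-Lipschitz, and $\partial\Phi/\partial m_{T,v}=w_{T,v}$ for $v\ne r$. Our choice of $m_{T,r}$ makes the derivative in that variable zero, so it maximizes $\Phi$.

Let $y_e\le N$ be the positive part of the largest weight of link $e$. By (9), $\sum_{e\in T}y_e\ge1$ for every $T$. Therefore

$$
\sum_ey_ek_e\ge\sum_T\omega_T\sum_{e\in T}y_e\ge\sigma.
$$

If $y_e>0$, link $e$ delivers between $k_e/R-3$ and $bR$ packets. Expand $\Phi$ to first order with the $m_{T,r}$ fixed. The remainder is at most $C(bR)^2/R^2$, and readjusting the $m_{T,r}$ can only increase $\Phi$. Thus, before any change of stage, the frame increases $\Phi$ by at least

$$
\sigma/R-C.\tag{12}
$$

Within one stage, every such frame except the last ends with fewer than $L$ residues. By (12), the sum of $\sigma$ over these frames, including the last, is at most $RL+CR^3\le R^4+CR^3$, plus $CR$ per frame.

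To handle the other frames, call a frame *connected* if the links that complete their headers form a connected spanning graph. Any other frame has $\sigma\le CR$. A connected frame enlarges the set of sensors whose stage is at least $s$, provided that this set is nonempty and proper. So in each stage of the root, fewer than $N$ connected frames start with some sensor lagging.

Let $s^*$ be the smallest stage at the end of the slot. For the same reason, fewer than $N$ connected frames start with the root beyond stage $s^*$. There are at most $3R^3$ frames in all. Writing $\Sigma$ for the sum of $\sigma$ over them, we obtain

$$
\Sigma\le s^*(R^4+CR^3)+CR^4 .
$$

Since $\Sigma\le CR^5$, it follows that $s^*R^4\ge\Sigma-CR^4$. If $s^*\ge2$, every sensor holds a verdict based on an interval of length at most $N2^{-(s^*-2)R^4}$. Hence

$$
\epsilon_n=\min\{1,2^{C_0R^4-\Sigma}\}
$$

has the required property for a large constant $C_0$.

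There are at most $N^N$ partitions, so (1) gives $\mathbb E\,4^{-\sigma}\le N^N(1-I_b)^{R^2}$ for one frame. Given $M\le3\gamma$, the frames are independent, and

$$
\mathbb E[4^{-\Sigma}\mid M]\le N^{3NR^3}(1-I_b)^{M-R^2}.
$$

Finally, $\mathbb E(1-I_b)^M=e^{-\gamma I_b}$ and $\mathbb P(M>3\gamma)\le e^{-\gamma}$. This proves (11). ∎

### C. First-layer Large Deviation Analysis

Fix a sensor $i$ and write $a=a_i$.

**Theorem 6.** *For $\gamma\ge\gamma_0$ and $a\ge0$, the protocol of Section IV-B satisfies $\tau^i\ge\tau_a$ and*

$$
\mathbb P(\tau^i-\tau_a>t)\le Ce^{-ct}\qquad(t\ge0).\tag{13}
$$

*For each fixed $\gamma\ge\gamma_0$,*

$$
\lim_{a\to\infty}\frac{\log\mathrm{PFA}(\tau^i)}{\mathrm{ADD}(\tau^i)}=-(\mathcal D+d).
$$

Thus neither quantization nor slots without communication reduce the first-layer rate. Errors do not accumulate, because the registers retain whatever has not been sent.

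*Proof.* Inequality (10) gives $\tau^i\ge\tau_a$. We first bound the registers. Using their values during slot $n$, put

$$
\Xi_n=\sum_{v\ne r}e^{\delta|x_v|},\qquad \zeta_n=\exp\Big(\delta\sum_j|\ell^j_n|\Big).
$$

Let $\bar\zeta$ be $e^{\delta(d+1)}$ times the larger of the pre-change and post-change values of $\mathbb E\zeta_n^2$.

If $|x_v|<H_v$, the transfers at the end of the slot leave $|x_v|\le2NH$. Otherwise they raise $|x_v|$ by at most $NH$, and they lower it by at least $H$ if every link of $T_0$ has completed a header exchange. Let $\theta_n=e^{-\delta H}$ on that event and $\theta_n=e^{\delta NH}$ otherwise. Then

$$
\Xi_1\le N\zeta_1,\qquad \Xi_{n+1}\le(\theta_n\Xi_n+C)\zeta_{n+1}.\tag{14}
$$

By the law of large numbers, the event occurs already in the first frame with probability tending to one as $\gamma\to\infty$. Choose $H$, and then $\gamma_0$, so that $\mathbb E\theta_n\le1/(2\bar\zeta)$. Iterating (14) and averaging over the schedules gives

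$$
\mathbb E[\Xi_n\mid\text{all observations}]\le C\sum_{0\le k<n}(2\bar\zeta)^{k-n}\zeta_{k+1}\cdots\zeta_n .
$$

On $\{\tau_a=n\}$, the recursion (2) implies, for every $k<n$,

$$
1\le e^{-\delta(a-Y_k^+)}\prod_{s=k+1}^ne^{\delta(d+1)}\zeta_s .
$$

Multiply the $k$-th term by the right side, replace $\{\tau_a=n\}$ by $\{k<\tau_a\}$, and use (8). This yields

$$
\mathbb E\,\Xi_{\tau_a}\le C\sum_{k\ge0}\sum_{n>k}2^{k-n}\,\mathbb E\big[\mathbf 1\{k<\tau_a\}e^{-\delta(a-Y_k^+)}\big]\le C.
$$

Let $\mathcal H_n$ be generated by $\lambda$, the observations through slot $n$, and the schedules through slot $n-1$. By (14), $\mathbb E[\Xi_{n+1}\mid\mathcal H_n]\le\Xi_n/2+C$. Therefore

$$
\sup_{n\ge1}\mathbb E\,\Xi_n\le C,\qquad\sup_{t\ge0}\mathbb E\,\Xi_{\tau_a+t}\le C.\tag{15}
$$

Call slot $n$ *bad* if $\Xi_n>e^{\delta\gamma^2}$ or $\epsilon_n=1$. Since $\Xi_n\ge1$, this has conditional probability at most $\Xi_n(e^{-\delta\gamma^2}+\mathbb E\epsilon_n^2)$ given $\mathcal H_n$. For large $\gamma_0$, (11) and (14) give

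$$
\mathbb E[\Xi_{n+1}\mathbf 1\{n\text{ bad}\}\mid\mathcal H_n]\le\tfrac34\Xi_n .
$$

By iteration and (15), all slots in $[\tau_a+t,\tau_a+2t)$ are bad with probability at most $C(3/4)^t$.

Suppose that $\tau^i\ge\tau_a+2t$ and that one such slot $n$ is not bad. Lemma 5 and the $k=0$ term of (10) give

$$
\log\rho+S_n-1\le\hat Y^i_n<a\le Y_{\tau_a}\le\log\rho+S_{\tau_a}+\log\Gamma_{0,0}.
$$

Thus $\Gamma_{0,0}\Gamma_{\tau_a,t}>1/e$. By Markov's inequality with exponent $\delta/2$, Cauchy–Schwarz and (7), this has probability at most $Ce^{-ct}$. This proves (13).

It follows that $\mathrm{PFA}(\tau^i)\le\mathrm{PFA}(\tau_a)\le1/2$ and

$$
\mathrm{ADD}^*(\mathrm{PFA}(\tau^i))\le\mathrm{ADD}(\tau^i)\le\mathrm{ADD}^*(\mathrm{PFA}(\tau_a))+C.
$$

The limit now follows from (3). ∎

### D. Second-layer Large Deviation Analysis

**Theorem 7.** *Let $\gamma\ge\gamma_0$ and $\alpha\le\alpha_0$. The thresholds in Section IV-B can be chosen so that every sensor $i$ has $\mathrm{PFA}(\tau^i)=\alpha$ and*

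$$
\mathrm{ADD}(\tau^i)-\mathrm{ADD}^*(\alpha)\le\exp(-\gamma I_b+C\gamma^{4/5}).
$$

Together with Theorem 4, this identifies $I_b$ as the optimal exponent. It does not depend on the sensor, the prior or the densities. The constants are independent of $\alpha$, so $\alpha$ may stay fixed or tend to zero at any speed.

*Proof.* We first bound $\mathrm{Reg}_a(\tau^i)$ for arbitrary $a\ge0$. Since $Y_{\tau^i}\ge a$, the bracket in (5) is at most

$$
Z=C\sum_{\tau_a\le n<\tau^i}\min\{1,(Y_n-a)^+\}.
$$

Put $t=\lceil\gamma^2\rceil$ and $\mathcal W=\{1,\dots,t\}\cup\{\tau_a,\dots,\tau_a+t\}$. Let $\Omega'$ be the event that $\tau^i\le\tau_a+t$, that $\Gamma_{0,t}\le e^{-\gamma}$, and that all sensors are in range in every slot of $\mathcal W$.

By (13), (7) and (15), the complement of $\Omega'$ has probability at most $Ce^{-c\gamma^2}$. Also $\mathbb EZ^2\le C$ by (13). By Cauchy–Schwarz, the complement contributes at most $Ce^{-c\gamma^2}$ to $\mathbb EZ$.

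Let $\eta_k=2\epsilon_k+e^{-\gamma}$ and $\eta=\max_{k\in\mathcal W}\eta_k$. Work on $\Omega'$, and suppose that $\epsilon_k<1$ throughout $\mathcal W$. The sum in (2) has first term $1$, so dropping its terms with $k\ge t$ lowers its logarithm by at most $e^{-\gamma}$. Applying Lemma 5 to slot $n$ and to the remaining terms gives

$$
Y_n-a<Y_n-\hat Y^i_n\le\eta\qquad(\tau_a\le n<\tau^i).
$$

Hence $Z\le Ct\eta$, and $Z=0$ unless $Y_{\tau_a}-a<\eta$. On all of $\Omega'$ we therefore have

$$
Z\le Ct\sum_{k\in\mathcal W}\Big(\mathbf 1\{\epsilon_k=1\}+\eta_k\mathbf 1\{Y_{\tau_a}-a<\eta_k\}\Big).
$$

The set $\mathcal W$ has at most $2t+1$ elements. It and the overshoot are functions of the observations, which are independent of the $\epsilon_k$. The overshoot has a bounded density by Lemma 2. Consequently, by (11),

$$
\mathrm{Reg}_a(\tau^i)\le Ct^2(\mathbb E\epsilon_1^2+e^{-2\gamma})+Ce^{-c\gamma^2}\le\exp(-\gamma I_b+C\gamma^{4/5}).\tag{16}
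$$

It remains to choose $a$. Given $\lambda$, the variable $\hat Y^i_n$ is the sum of $\ell^r_n$ and a term independent of it, so it has no finite atom. Thus $\mathrm{PFA}(\tau^i)=\mathbb P(\max_{n<\lambda}\hat Y^i_n\ge a)$ is continuous in $a$, and it tends to zero. At $a=0$ it is at least

$$
\mathbb P(\lambda>1,\ Y_1\ge1,\ \text{slot 1 is not bad})\ge c.
$$

For $\alpha\le\alpha_0$ we can therefore choose $a\ge0$ with $\mathrm{PFA}(\tau^i)=\alpha$, and also $a'\ge0$ with $\mathrm{PFA}(\tau_{a'})=\alpha$. With the cost $J$ belonging to $a$,

$$
(1-\alpha)\big(\mathrm{ADD}(\tau^i)-\mathrm{ADD}^*(\alpha)\big)=J(\tau^i)-J(\tau_{a'})\le\mathrm{Reg}_a(\tau^i).
$$

Now use (16). The thresholds of different sensors do not affect one another, so this applies to all sensors at once. ∎

## V. Comparison and Examples

Let $\bar{\mathbf A}$ be the mean of the permutation matrix that swaps the pairs of $\mathbf A$. Delete its $i$-th row and column to obtain $\bar{\mathbf A}_{-i}$, and let $\mu_i$ be the least eigenvalue of $\mathbf I-\bar{\mathbf A}_{-i}$.

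In the algorithm of [9], each observation moves as a Markov chain with matrix $\bar{\mathbf A}$. The mean number of observations that fail to reach $i$ in a slot is therefore $\mathbf 1^{\mathsf T}e^{-\gamma(\mathbf I-\bar{\mathbf A}_{-i})}\mathbf 1$. The matrix is symmetric and has a nonnegative leading eigenvector, so this number lies between $e^{-\gamma\mu_i}$ and $Ne^{-\gamma\mu_i}$.

The mean information lost per slot, $\mathcal D-\mathcal D^i_\gamma$, thus has exponent $\mu_i$. (The calculation in [9] fixes $M=\gamma$, which replaces $\mu_i$ by $-\log(1-\mu_i)$.) That loss recurs in every slot, so the excess delay of the algorithm grows in proportion to $|\log\alpha|$.

A second benchmark is the minimum cut probability, as in [10]:

$$
\kappa=\min_{|\mathcal P|=2}\mathbb P(\mathbf A\cap\partial\mathcal P\ne\emptyset).
$$

**Theorem 8.** *For every matching law of Section II-B, every $b\ge1$ and every sensor $i$,*

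$$
\max\{(1-4^{-b})\mu_i,\ (1-2^{-b})\kappa\}\le I_b<\kappa .
$$

In particular, one bit per pair always retains at least three quarters of the exponent obtained by swapping real numbers.

*Proof.* The upper bound follows by using a minimum cut in (1). For the lower bounds, fix $\mathcal P$ with $p$ blocks and put $k=|\mathbf A\cap\partial\mathcal P|$. We use the concavity bound $1-z^x\ge(1-z)x$ for $0<z<1$ and $0\le x\le1$.

Let $U$ be the complement of the block containing $i$. Let $x$ be the fraction of $U$ that is matched outside $U$. Then $x\le k/(p-1)$, because $|U|\ge p-1$. Moreover, $\mathbb Ex$ is the Rayleigh quotient of the indicator of $U$, so $\mathbb Ex\ge\mu_i$. Taking $z=4^{-b}$ gives the first bound.

Next let $x$ be the fraction of blocks touched by a crossing pair. Then $x\le2k/p$ and $\mathbb Ex\ge\kappa$. Taking $z=2^{-b}$ gives the second bound. ∎

*Ring.* Let one uniformly chosen link of an $N$-node ring be active in each round. A partition into $p$ blocks cuts at least $p$ links, with equality for arcs. Hence

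$$
I_b=\min_{2\le p\le N}\frac pN\big(1-4^{-b/(p-1)}\big),\qquad\mu_i=\frac2N\Big(1-\cos\frac\pi N\Big),\qquad\kappa=\frac2N .
$$

Theorem 8 gives $I_1\ge1/N$, while $\mu_i\le\pi^2/N^3$. One-bit messages therefore improve the exponent by a factor of at least $N^2/\pi^2$. The table evaluates these formulas.

| $N$ | $\mu_i$ (algorithm of [9]) | $I_1$ | $I_2$ | $\kappa$ |
|---|---|---|---|---|
| 5 | 0.0764 | 0.293 | 0.375 | 0.4 |
| 20 | 0.00123 | 0.0704 | 0.0938 | 0.1 |
| 100 | 0.00000987 | 0.0139 | 0.0188 | 0.02 |

*Perfect matchings.* Let $\mathbf A$ be a uniform perfect matching of the complete graph, with $N\ge4$ even. A set of even size $s\in[2,N-2]$ is matched internally with probability

$$
\frac{(s-1)(s-3)\cdots1}{(N-1)(N-3)\cdots(N-s+1)}\le\frac1{N-1},
$$

with equality at $s=2$. Thus $\kappa=1-1/(N-1)$, while $\mu_i=1/(N-1)$. Theorem 8 and the partition into singletons give

$$
(1-2^{-b})\kappa\le I_b\le1-2^{-bN/(N-1)} .
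$$

So $I_b\to1-2^{-b}$ as $N\to\infty$, and the factor $1-2^{-b}$ in Theorem 8 is sharp. The minimum in (1) over cuts alone tends to $1-4^{-b}$. A cut-set analysis would credit this network with twice as many bits as it has.

## VI. Conclusion

For a fixed network and log-likelihood ratios satisfying the assumption of Section II, we have found the best second-layer exponent of Bayesian change detection under $b$-bit gossip. It is the partition minimum (1). One protocol attains it at all sensors, uniformly over small false alarm levels, and has the centralized first-layer rate for every large $\gamma$.

The protocol keeps counters for every spanning tree, so our constants and $\gamma_0$ can grow rapidly with $N$. We have not treated discrete log-likelihood ratios. Links that send $b$ bits simultaneously in each direction obey Theorem 4 with $I_{2b}$, but their exact exponent is not determined here.
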